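# Fair Influence Maximization: When Does Greedy Welfare Optimization Work?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions on social networks often choose $K$ influencers so as to serve $C$ communities equitably. Rahmattalabi et al. (2021) propose to maximize an isoelastic welfare function with inequality aversion parameter $\alpha<1$, using the greedy algorithm. The classical $1-1/e$ guarantee, however, needs a nonnegative objective and says nothing when $\alpha\le 0$. We ask how large the budget must be before greedy has a guarantee, and show that the sign of $\alpha$ decides the answer. For $\alpha>0$, a budget linear in $C$ brings the approximation ratio, measured in units of utility, close to $1-1/e$. For $\alpha=0$ (proportional fairness) and $K\ge2$, the worst-case ratio is positive if and only if $K\ge 2^C-1$. From there on it equals $1-e^{2^C/K-1}$ up to $O(\ln^2K/K)$. For $\alpha<0$, no budget suffices, even on trees with two communities. Starting greedy from the best single influencer of each community restores a ratio of $1-1/e-O(C\ln K/K)$ for every fixed $\alpha$.

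## 1 Introduction

Public health and disaster preparedness programs train a few peer leaders and rely on a social network to reach everyone else. Choosing these leaders for total reach can leave some communities almost unserved (Tsang et al. 2019). Rahmattalabi et al. (2021) address this by aggregating the communities' utilities with an isoelastic welfare function. Its parameter $\alpha$ interpolates between total influence ($\alpha=1$), proportional fairness ($\alpha=0$) and leximin fairness ($\alpha\to-\infty$).

They prove that the objective is monotone and submodular, invoke the $1-1/e$ guarantee of the greedy algorithm, and run it with $\alpha$ as low as $-9$. Submodularity does hold, but for $\alpha\le0$ the guarantee does not follow: welfare is then nonpositive, and equals $-\infty$ on the empty set. One might expect this to be a matter of normalization, or a problem only for small budgets. We therefore ask: *how many influencers must greedy choose before its solution is provably good?*

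Our contributions are as follows. *(i)* We extend the classical greedy analysis to all $\alpha<1$. For $\alpha>0$, the ratio approaches $1-1/e$ as $K/C$ grows, improving on the known $(1-1/e)^{1/\alpha}$. *(ii)* For $\alpha=0$, we find the exact budget, $2^C-1$, at which a guarantee appears, and determine the worst-case ratio at every budget up to a vanishing error. *(iii)* For $\alpha<0$, we show that greedy can be arbitrarily bad at every budget $K\ge2$ with two communities. With $O(\ln K)$ communities, it can be exponentially bad on trees of size polynomial in $K$. *(iv)* We show that changing the first $C$ choices removes these failures.

**Related Work.** Rui et al. (2023) give a scalable greedy algorithm for isoelastic welfare with $0<\alpha<1$. Ali et al. (2019) apply greedy to sums of concave functions of group influence, under a nonnegativity assumption. For the maximin objective, greedy can be arbitrarily bad (Krause et al. 2008; Fish et al. 2019). That objective is not submodular, unlike ours, and Fish et al. treat every vertex as its own group.

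The closest positive results concern experimental design. Madan et al. (2019) analyze greedy and local search for D- and A-optimal design, which maximize the geometric and harmonic means of the eigenvalues of a sum of rank-one matrices. Like our Lemma 2, their greedy analysis starts from an initial solution and depends on its quality. To our knowledge, neither the threshold $2^C-1$ nor the failure at every budget for finite $\alpha<0$ was known.

## 2 Problem Formulation

A network, directed or undirected, has $N$ vertices partitioned into $C\ge2$ communities of sizes $N_c$. Influence spreads by the Independent Cascade Model with probability $p$. The utility $u_c(A)$ is the expected fraction of community $c$ influenced by the set $A$. It is monotone and submodular, with $u_c(\emptyset)=0$ (Kempe et al. 2003). We assume $u_c(\{v\})>0$ for all $v$ and $c$, as in any connected undirected network. Thus none of the failures below comes from ties at $-\infty$.

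The isoelastic welfare is $W_\alpha=\sum_cN_cu_c^\alpha/\alpha$ for $\alpha\ne0$, and $W_0=\sum_cN_c\ln u_c$. To compare solutions by a ratio, we use the *equally distributed equivalent utility* (Atkinson 1970): the utility that would give the same welfare if everyone received it. With $w_c=N_c/N$, it is

$$M_\alpha(A)=\Big(\sum_cw_cu_c(A)^\alpha\Big)^{1/\alpha},\qquad M_0(A)=\prod_cu_c(A)^{w_c}.$$

The functions $M_\alpha$ and $W_\alpha$ rank solutions identically.

Greedy starts from $A_0=\emptyset$ and sets $A_t=A_{t-1}+v_t$, where $v_t$ maximizes $M_\alpha(A_{t-1}+v)$. Here $A+v$ means $A\cup\{v\}$. The *ratio* of a set is

$$r(A)=M_\alpha(A)\big/\max_{|O|\le K}M_\alpha(O).$$

Let $\rho_\alpha(C,K)$ be the infimum of $r(A_K)$ over networks with $C$ communities, over $p\in(0,1]$, and over ways of breaking ties. Greedy is optimal for $K=1$, so we take $K\ge2$. We write

$$F(x)=\max\{0,\,1-e^{x-1}\}.$$

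This is the classical guarantee when a fraction $x$ of the budget is thrown away. The function $F$ is nonincreasing and 1-Lipschitz, with $F(0)=1-1/e$.

## 3 Existing Guarantees

**Positive $\alpha$.** For a monotone submodular function that vanishes at $\emptyset$, $t$ greedy steps attain at least $1-e^{-t/K}$ times the best value of $K$ elements (Nemhauser et al. 1978). Applied to $W_\alpha$ with $0<\alpha<1$, this gives

$$r(A_t)\ge(1-e^{-t/K})^{1/\alpha}.\tag{1}$$

**Nonpositive $\alpha$.** Here $W_\alpha\le0$. Whenever the optimum is negative, attaining $1-1/e$ times its welfare would mean beating it. The meaningful measures are the factor $r^\alpha$ by which $|W_\alpha|$ exceeds its optimal value and, for $\alpha=0$, the loss $\ln(1/r)$ in welfare per vertex. Both are bounded exactly when $r$ is bounded away from zero.

**Maximin.** Algorithms other than greedy approach $1-1/e$ for large budgets (Udwani 2018; Tsang et al. 2019). The randomized algorithm of Spaeh and Miyauchi (2025) attains $1-1/e-\varepsilon$ when $K\ge108\,C\log C/\varepsilon^3$.

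## 4 Greedy Welfare Maximization

Table 1 summarizes our results. All proofs are in the appendices.

| Parameter | Budget needed to approach $1-1/e$ | Ratio at smaller budgets | Source |
|---|---|---|---|
| $0<\alpha<1$ | $K\gg C$ | at least $(1-1/e)^{1/\alpha}$ | Prop. 1 |
| $\alpha=0$ | $K\gg2^C$ | zero exactly when $K\le2^C-2$ | Props. 2, 3 |
| $\alpha<0$ | none suffices | zero | Props. 4, 5 |

*Table 1: Worst-case behavior of greedy for fixed $\alpha$ and $C,K\ge2$.*

### 4.1 Progress of a Greedy Step

Let $D=(1-\alpha)C$. The classical analysis rests on the inequality $1-r\le K(r'-r)$ between consecutive ratios. Inequality aversion adds one term.

**Lemma 1.** *Let $\alpha<1$, $A\neq\emptyset$, $r=r(A)$ and $r'=\max_vr(A+v)=(1+\gamma)r$. Then*

$$1-r\le K(r'-r)+D\ln(r'/r).\tag{2}$$

*For $\alpha=0$ we also have*

$$1/r\le(1+\gamma)^C(1+K\gamma).\tag{3}$$

The new term matters when $r$ is small. Greedy can then make large relative gains that are negligible next to the optimum. Summing (2) bounds the cost of such steps.

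**Lemma 2.** *Let $A$ be nonempty with $|A|\le t\le K$. After $K-t$ greedy steps starting from $A$, the ratio is at least*

$$F\left(\frac{t+D\ln(e/r(A))}{K}\right).$$

It remains to find how soon greedy reaches a ratio that is bounded below independently of the network. For $\alpha>0$, inequality (1) answers this.

**Proposition 1.** *Let $0<\alpha<1$. For $K\ge C$,*

$$F\Big(\frac{C}{\alpha K}\ln\frac{2eK}{C}\Big)\le\rho_\alpha(C,K)\le1-(1-1/K)^K.$$

*If instead $C=(k+1)K$, where $k\ge2$ divides $K$, then $\rho_\alpha(C,K)\le(1-(1-1/k)^k)^{1/\alpha}$.*

The last bound is below $1-1/e$ for a large constant $k$, so the linear dependence on $C$ is necessary.

### 4.2 Proportional Fairness

**Proposition 2.** *If $K\ge2^C-1$, then $\rho_0(C,K)\ge4^{-C}/(3K+1)$. If $2\le K\le2^C-2$, then $\rho_0(C,K)=0$. The latter holds already on undirected trees with equal-sized communities, for any fixed $p\in(0,1)$.*

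The threshold counts the nonempty sets of communities. Label each greedy step by the set of communities whose utility it more than doubles. If a label is empty or repeats, we show that no later step multiplies $M_0$ by more than four, and (3) applies. Conversely, a network can lead greedy through every nonempty label, largest first.

The steps spent on these labels account for essentially all of greedy's loss beyond the classical one.

**Proposition 3.** *If $K\ge2^C-1$, then*

$$-\frac{3C\ln(3K)}{K}\le\rho_0(C,K)-F\Big(\frac{2^C}{K}\Big)\le\frac{6C}{K}.$$

Together, the two propositions give, uniformly over all $C,K\ge2$,

$$\rho_0(C,K)=\max\{0,\,1-e^{2^C/K-1}\}+O(\ln^2K/K).$$

### 4.3 Stronger Inequality Aversion

For $\alpha<0$, each community's contribution to welfare is bounded above. Among influencers who greatly help the worse-off community, the choice can then be decided by a tiny benefit to the better-off one. The two communities can exchange roles indefinitely.

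**Proposition 4.** *If $\alpha<0$, then $\rho_\alpha(C,K)=0$ for all $C,K\ge2$. This holds already on undirected trees with equal-sized communities, for any fixed $p\in(0,1)$.*

For example, take $\alpha=-1$ and $K=2$. Suppose four influencers reach disjoint audiences in two equal-sized communities, of sizes $(13,4)$, $(3,241)$, $(H,2)$ and $(1,H)$. Greedy picks the first two however large $H$ is.

The trees behind Proposition 4 grow very quickly with $K$. A few more communities allow small ones.

**Proposition 5.** *Fix $\alpha<0$ and $p\in(0,1)$. For all $K\ge9$ and $\varepsilon\in(0,1)$, there is an undirected tree on which $r(A_K)\le\varepsilon$, with $O(\ln K)$ communities, $O(K^2\ln K\ln(K/\varepsilon))$ vertices and diameter $O(K\ln(K/\varepsilon))$.*

In particular, greedy can lose a factor $2^K$ on a tree with $O(K^3\ln K)$ vertices.

### 4.4 Restoring the Guarantee

*Warm-started greedy* first selects, for each community $c$, a vertex maximizing $u_c(\{v\})$, and spends the remaining budget greedily. It needs no more utility evaluations than greedy. Udwani (2018) and Spaeh and Miyauchi (2025) use a related preselection of large elements for maximin.

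**Corollary 1.** *Let $\alpha<1$.*

*(a) If $K\ge C$, warm-started greedy has ratio at least $1-1/e-(C+D\ln(eK))/K$.*

*(b) On a connected undirected network of diameter $\Delta$, ordinary greedy has ratio at least $1-1/e-(1+D+D\Delta\ln(1/p))/K$.*

For fixed $\alpha$ and $p$, part (b) shows that $K\gg C\Delta$ suffices for ordinary greedy. For $\alpha<0$ this is tight up to logarithmic factors, since Proposition 5 gives ratio at most $1/K$ with $C\Delta=O(K\ln^2K)$.

**Remark 1 (Scope).** Our guarantees use only monotonicity, submodularity and positivity of the utilities, so they apply to other selection problems. The upper bounds in Propositions 1 and 3 use directed networks. We do not determine the exact positive ratios on undirected networks.

**Remark 2 (Size of the Bad Networks for $\alpha=0$).** By (3), $1/(Kr)\le(1+\gamma)^{C+1}$. Hence $\ln(1/(Kr))$, while positive, shrinks by a factor of at least $1+1/C$ per step. Greedy therefore reaches $r\ge1/(eK)$ within $2+(C+1)\ln\ln(e/r(A_1))$ steps. The exponential threshold requires extremely small utilities, and so very large networks when $p$ is fixed. Proposition 5 shows that this caveat does not extend to $\alpha<0$.

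## Ethics Statement and Broader Impact

A decision-maker who lowers $\alpha$ intends to protect poorly served communities, and our results show that greedy optimization can defeat this intention. They are worst-case results under exact evaluation of utilities, and do not imply that previously reported solutions are poor. A simple precaution is to run greedy with and without the warm start and keep the better solution.

## References

- Ali, J.; Babaei, M.; Chakraborty, A.; Mirzasoleiman, B.; Gummadi, K.; and Singla, A. 2019. On the fairness of time-critical influence maximization in social networks. arXiv:1905.06618.
- Atkinson, A. 1970. On the measurement of inequality. *Journal of Economic Theory* 2.
- Fish, B.; Bashardoust, A.; boyd, d.; Friedler, S.; Scheidegger, C.; and Venkatasubramanian, S. 2019. Gaps in information access in social networks. *WWW*.
- Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.
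- Krause, A.; McMahan, H. B.; Guestrin, C.; and Gupta, A. 2008. Robust submodular observation selection. *JMLR* 9.
- Madan, V.; Singh, M.; Tantipongpipat, U.; and Xie, W. 2019. Combinatorial algorithms for optimal design. *COLT*.
- Nemhauser, G.; Wolsey, L.; and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.
- Rahmattalabi, A.; Jabbari, S.; Lakkaraju, H.; Vayanos, P.; Izenberg, M.; Brown, R.; Rice, E.; and Tambe, M. 2021. Fair influence maximization: A welfare optimization approach. *AAAI*. arXiv:2006.07906.
- Rui, X.; Wang, Z.; Zhao, J.; Sun, L.; and Chen, W. 2023. Scalable fair influence maximization. *NeurIPS*.
- Spaeh, F.; and Miyauchi, A. 2025. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525.
- Tsang, A.; Wilder, B.; Rice, E.; Tambe, M.; and Zick, Y. 2019. Group-fairness in influence maximization. *IJCAI*.
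- Udwani, R. 2018. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*.

## Appendix A: Tools for Constructing Networks

**Item systems.** An *item system* is a finite set $X$ with weighted coverage functions $f_1,\dots,f_C$, each positive on every singleton. The value of $S\subseteq X$ is the equal-weight mean $M_\alpha$ of the vector $f(S)$. The system is *additive* if $f(S)=\sum_{x\in S}a_x$ for positive vectors $a_x$.

**Lemma 3.** *Suppose every $K$-step greedy run on an item system strictly increases the value at each step and ends with ratio at most $r$. For every $\varepsilon>0$, there is a network with $C$ equal-sized communities on which every greedy run has ratio at most $r+\varepsilon$. If the system is additive, the network can be an undirected tree, for any given $p\in(0,1)$.*

*Proof.* With equal community sizes, we may replace utilities by expected numbers of influenced vertices, and rescale these by a common factor. Recall that $M_\alpha$ extends continuously to $[0,\infty)^C$.

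In the general case, let $p=1$ and create a vertex for each item. Replace each element of weight $\mu$ in the coverage function $f_c$ by $\lceil L\mu\rceil$ vertices of community $c$, with arcs from the items covering it. Add padding vertices to equalize the communities. Finally, add one vertex per community with an arc from every other vertex. A set $S$ of items influences $L(f(S)+o(1))$ vertices as $L\to\infty$, while any other vertex influences at most $C+1$. There are finitely many sets $S$. So for large $L$, by induction on the steps, every greedy run on the network is a greedy run on the system, and the bound follows.

In the additive case, join each item $x$ to a root by its own path of length $\ell$. Attach $\lceil La_{x,c}\rceil$ leaves of community $c$ to $x$. Equalize the communities using one more path from the root. Apart from the attached leaves, a single influencer reaches at most $2(|X|+1)/(1-p)$ vertices in expectation. So for at most $K$ influencers, the vector of expected counts divided by $pL$ is

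$$\sum_x\Pr[x\text{ is influenced}]\,a_x+O(1/L).$$

As $\ell,L\to\infty$, this tends to $f(S)$ for $S\subseteq X$.

A non-item vertex is at distance at least $\ell$ from all items but at most one, which it influences with probability at most $p$. Adding it to $S\neq X$ therefore gives at most $f(S)+pa_x+o(1)$ for some $x\notin S$, uniformly over such vertices. In the limit this is strictly worse than adding $x$. The same induction applies. ∎

**Grids.** We use the standard tight example for greedy coverage. Give $\{1,\dots,k\}\times[0,1]$ the uniform probability measure and fix $\theta\in(1/k,1)$. The *columns* are the sets $\{i\}\times[0,1]$. The *rows* are $\{1,\dots,k\}\times E_j$, for disjoint intervals $E_j$ of length $\theta(1-\theta)^{j-1}$. The first $j$ rows cover measure $1-(1-\theta)^j$. Given these rows, row $j+1$ adds $\theta(1-\theta)^j$, strictly more than any other row or column. The $k$ columns cover everything.

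**Subset sequences.** For $d\ge2$ and $m=2^d-1$, list the nonempty subsets of $\{1,\dots,d\}$ as $I_1,\dots,I_m$ in order of nonincreasing size. Then $I_1$ is the full set, and

$$I_s\setminus I_t\ne\emptyset\quad\text{whenever }s<t.\tag{4}$$

Let $n(t,i)$ be the first index after $t$ whose set contains $i$, or $m+1$ if there is none. It is nondecreasing in $t$. If $t$ is the last index up to $s$ with $i\in I_t$, then $n(t,i)=n(s,i)$.

## Appendix B: Omitted Proofs from Section 4.1

*Proof of Lemma 1.* Write $u_c=u_c(A)$, and define

$$\pi_c=\frac{w_cu_c^\alpha}{\sum_{j}w_ju_j^\alpha},\qquad z_{vc}=\frac{u_c(A+v)}{u_c}-1,\qquad\phi(z)=\frac{(1+z)^\alpha-1}{\alpha},$$

with $\phi(z)=\ln(1+z)$ for $\alpha=0$. Let $\widetilde M$ be the $\alpha$-mean with weights $\pi_c$. For any set $S$, the quotient $M_\alpha(S)/M_\alpha(A)$ is $\widetilde M$ evaluated at $(u_c(S)/u_c)_c$. Put $g=\phi(\gamma)\le\gamma$. The definition of $\gamma$ gives

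$$\sum_c\pi_c\phi(z_{vc})\le g\quad\text{for every }v.\tag{5}$$

Let $O$ be optimal, $b_c=1+\max_{v\in O}z_{vc}$ and $\mu=\widetilde M(b)$. The terms of (5) are nonnegative, so $\pi_c\phi(b_c-1)\le g$ for each $c$. Summing over $c$,

$$\phi(\mu-1)\le Cg.\tag{6}$$

By monotonicity and submodularity, $u_c(O)/u_c\le y_c:=1+\sum_{v\in O}z_{vc}$. Since $\widetilde M$ is concave and homogeneous of degree one,

$$\frac1r\le\widetilde M(y)\le\nabla\widetilde M(b)\cdot y=\mu^{1-\alpha}\sum_c\pi_cb_c^{\alpha-1}y_c.$$

We have $b_c^{\alpha-1}\le1$. For $v\in O$, concavity of $\phi$ gives $b_c^{\alpha-1}z_{vc}\le\phi'(z_{vc})z_{vc}\le\phi(z_{vc})$. Summing (5) over $O$ therefore yields

$$1/r\le\mu^{1-\alpha}(1+K\gamma).\tag{7}$$

We claim that $\mu^{\alpha-1}\ge1-D\ln(1+\gamma)$.

For $\alpha\ge0$, (6) implies $\mu\le(1+\gamma)^C$. This is immediate for $\alpha=0$, where it also proves (3). For $\alpha>0$, it follows from $\mu^\alpha\le1+\alpha Cg\le(1+\alpha g)^C$. The claim then follows from $e^{-x}\ge1-x$.

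For $\alpha<0$, Bernoulli's inequality with exponent $1-1/\alpha>1$ gives

$$\mu^{\alpha-1}=(\mu^\alpha)^{1-1/\alpha}\ge1-(1-\alpha)\phi(\mu-1)\ge1-Dg,$$

and $g\le\ln(1+\gamma)$ in this range.

Finally, (7) says that $r+K(r'-r)\ge\mu^{\alpha-1}$, so the claim gives (2). ∎

*Proof of Lemma 2.* Let $r_t=r(A),r_{t+1},\dots,r_K$ be the successive ratios. We may assume $r_K<1$. Define

$$\Psi(x)=(K+D)\ln\frac1{1-x}+D\ln x,\qquad\text{so that}\qquad\Psi'(x)=\frac{K+D/x}{1-x}.$$

By (2),

$$\Psi(r_{s+1})-\Psi(r_s)\ge\frac{K(r_{s+1}-r_s)+D\ln(r_{s+1}/r_s)}{1-r_s}\ge1.$$

Hence $(K+D)\ln\frac1{1-r_K}\ge\Psi(r_K)\ge K-t+D\ln r_t$. Equivalently,

$$\ln\frac1{1-r_K}\ge1-\frac{t+D\ln(e/r_t)}{K+D}.$$

Replacing the denominator by $K$ only weakens this bound. ∎

*Proof of Proposition 1.* For $K\ge C$, (1) gives $r(A_C)\ge(C/(2K))^{1/\alpha}$. Apply Lemma 2 with $t=C$. Since $2-\alpha\le1/\alpha$,

$$t+D\ln\frac e{r(A_C)}\le(2-\alpha)C+\frac C\alpha\ln\frac{2K}C\le\frac C\alpha\ln\frac{2eK}C.$$

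For the first upper bound, let every $f_c$ be the covered measure in a single grid with $K$ columns and $K$ rows. Greedy picks the rows. Apply Lemma 3 and let $\theta\downarrow1/K$.

For the second, take $K/k$ disjoint grids, each with $k$ columns and $k$ rows. The rows and the leftover strip cut the columns into $(k+1)K$ cells. Make each cell a community. For a cell of measure $\mu$ and nonempty $S$, let $f_c(S)$ be $\eta+\mu^{1/\alpha}$ if $S$ covers the cell, and $\eta$ otherwise. As $\eta\to0$, the sum $\sum_cf_c^\alpha$ tends to the covered measure. For small $\eta$, greedy always takes the next row of a grid with fewest chosen rows. It ends with all $K$ rows, covering a fraction $1-(1-\theta)^k$ of what the $K$ columns cover. Apply Lemma 3, and let $\eta\to0$ and then $\theta\downarrow1/k$. ∎

## Appendix C: Omitted Proofs from Section 4.2

*Proof of Proposition 2.* **At or above the threshold.** Run greedy for $2^C$ steps, exceeding the budget by one if necessary. Let

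$$\Gamma_t=\{c:u_c(A_t)>2u_c(A_{t-1})\},\qquad G_t=M_0(A_t)/M_0(A_{t-1}),$$

the latter for $t\ge2$. The quotient $u_c(A+v)/u_c(A)$ does not increase as $A$ grows, so $G_t$ is nonincreasing.

We claim that some $G_t$ is at most 4. If some $\Gamma_t$ is empty, then $t\ge2$ and $G_t\le2$. Otherwise $\Gamma_s=\Gamma_t=\Gamma$ for some $s<t$. Consider choosing $v_t$ at step $s$. For $c\in\Gamma$, submodularity gives

$$u_c(A_{s-1}+v_t)\ge u_c(A_t)-u_c(A_{t-1})\ge u_c(A_t)/2.$$

For $c\notin\Gamma$, we have $u_c(A_{s-1}+v_t)\ge u_c(A_{s-1})\ge u_c(A_s)/2$. Since greedy chose $v_s$,

$$M_0(A_s)\ge M_0(A_{s-1}+v_t)\ge\frac{M_0(A_s)}2\prod_{c\in\Gamma}\Big(\frac{u_c(A_t)}{u_c(A_s)}\Big)^{w_c}.$$

As $A_s\subseteq A_{t-1}$, the communities in $\Gamma$ contribute a factor of at most 2 to $G_t$. So do the others, by the definition of $\Gamma_t$. This proves the claim.

Thus $G_{2^C}\le4$, and (3) with $\gamma\le3$ gives

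$$r(A_{2^C-1})\ge4^{-C}/(3K+1).\tag{8}$$

**Below the threshold.** Let $d=\min\{C,K\}$, so that $d\le K\le2^d-2$. Take the subset sequence for $d$, put $\lambda=1/(d+1)$, and let $B$ be large. Define additive items $t=1,\dots,m$ by

$$a_{t,i}=\begin{cases}B^{-\lambda^{n(t,i)}}&i\in I_t,\\ B^{-\lambda}&i\le d,\ i\notin I_t,\\ 1&i>d.\end{cases}$$

Greedy maximizes $P=\prod_if_i$. For $i\le d$, we have $\max_{t\le s}a_{t,i}=B^{-\lambda^{n(s,i)}}$.

Suppose greedy has chosen items $1,\dots,s-1$, with $s\le K$. Adding item $s$ gives $P\ge B^{-d\lambda^{s+1}}$. For $t>s$, choose $i\in I_s\setminus I_t$ by (4). Items $1,\dots,s-1$ and $t$ each give community $i$ at most $B^{-\lambda^s}$. So adding item $t$ gives $P\le K^CB^{-\lambda^s}$. Since $d\lambda<1$, greedy picks item $s$ when $B$ is large.

After $K$ steps, any community in $I_{K+1}$ shows that $P\le K^CB^{-\lambda^{K+1}}$. The $d\le K$ items whose sets are singletons achieve $P\ge B^{-d\lambda^{m+1}}\ge B^{-d\lambda^{K+2}}$. The ratio tends to zero as $B\to\infty$, and Lemma 3 supplies the trees. ∎

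*Proof of Proposition 3.* **Lower bound.** Since $2^C\le K+1$ and $K\ge3$, (8) gives

$$e/r(A_{2^C-1})\le e(K+1)^2(3K+1)\le(3K)^3.$$

Lemma 2 with $t=2^C-1$ and $D=C$ yields $\rho_0(C,K)\ge F\big((2^C+3C\ln(3K))/K\big)$. Now use that $F$ is 1-Lipschitz.

**Upper bound.** The bound is trivial for $K<4C$, so assume $K\ge4C$ and put $k=\lfloor K/C\rfloor$. Take the preceding construction with $d=C$, keeping only the $m'=2^C-C-1$ items with $|I_t|\ge2$. Give each community its own grid with $k$ columns and $K$ rows. The rows and columns are new items, each with additive contribution $B^{-\lambda}$ to every community. Let $f_c$ be the total additive contribution to $c$ plus the covered measure in grid $c$.

For large $B$, greedy again begins with items $1,\dots,m'$. Indeed, at step $s\le m'$ a grid item covers measure in only one community, while $|I_s|\ge2$. So every alternative to item $s$ leaves some $f_i\le KB^{-\lambda^s}$ and gives $P\le(K+1)^CB^{-\lambda^s}$.

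In each of the remaining $J=K-m'$ steps, greedy picks the next row of some grid. Let $j_c$ be the number of rows picked in grid $c$. The additive contributions vanish as $B\to\infty$. By the inequality of arithmetic and geometric means and by concavity, the final value is at most

$$\frac1C\sum_c\big(1-(1-\theta)^{j_c}\big)+o(1)\le1-(1-\theta)^{J/C}+o(1).$$

The $Ck\le K$ columns have value at least 1. Apply Lemma 3 and let $\theta\downarrow1/k$. Using $1-1/k\ge e^{-1/(k-1)}$ and $C(k-1)\ge K-2C$, we obtain

$$\rho_0(C,K)\le1-e^{-J/(K-2C)}.$$

Finally, $J/(K-2C)\le(J+4C)/K\le1-(2^C-6C)/K$. Hence $\rho_0(C,K)\le F((2^C-6C)/K)\le F(2^C/K)+6C/K$. ∎

## Appendix D: Omitted Proofs from Sections 4.3 and 4.4

In the first two proofs, $\beta=-\alpha>0$.

*Proof of Proposition 4.* We define $K+2$ items as vectors in $\mathbb R^2$. Item $t$ is $(H_t,b_t)$ for odd $t$ and $(b_t,H_t)$ for even $t$, where $b_t=K+3-t$. If the items of $S$ sum to $(x_1,x_2)$, put $f_1(S)=x_1$ and $f_c(S)=(C-1)^{1/\beta}x_2$ for $c\ge2$. The value of $S$ is $(Q/C)^{-1/\beta}$ with $Q=x_1^{-\beta}+x_2^{-\beta}$, so greedy minimizes $Q$.

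Let $Y_s$ be the total that items $1,\dots,s$ place in the coordinate where item $s$ has entry $b_s$. It depends only on $H_1,\dots,H_{s-1}$, and $Y_s\ge3$ for $s\le K$. For $s=1,\dots,K$ in turn, choose $H_s\ge Y_s$ so large that

$$H_s^{-\beta}+Y_s^{-\beta}<(Y_s-1)^{-\beta}.$$

Suppose greedy has chosen items $1,\dots,s-1$. Both coordinates are then at most $Y_s-b_s$. For $s=1$ they are zero. For $s\ge2$, one equals $Y_s-b_s\ge H_{s-1}$ and the other equals $Y_{s-1}\le H_{s-1}$.

Any item $t>s$ adds only $b_t\le b_s-1$ to one coordinate, and so leaves $Q>(Y_s-1)^{-\beta}$. Item $s$ gives $Q\le H_s^{-\beta}+Y_s^{-\beta}$, which is smaller. Hence greedy picks items $1,\dots,K$ and ends with $Q>Y_K^{-\beta}$, whatever $H_{K+1}$ and $H_{K+2}$ are.

Setting both equal to $H$, the last two items achieve $Q<2H^{-\beta}$. Let $H\to\infty$ and apply Lemma 3. ∎

*Proof of Proposition 5.* **Construction.** Take the subset sequence for $d=\lceil\log_2(K+1)\rceil$. Then $K\le m\le2K$, and $2d+1\le K$ because $K\ge9$. Put $h(t,i)=m+2-n(t,i)\in[1,m]$. For a positive integer $L$, let $\Lambda=3L(m+1)\lceil1+\beta\rceil$.

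Join centers $z_1,\dots,z_m$ to a root by separate paths of length $\Lambda$. For each $i\in I_t$, attach two paths of length $3Lh(t,i)$ to $z_t$. Their far endpoints belong to communities $i^+$ and $i^-$ respectively. All other vertices form community $0$. *Branch $t$* is the component containing $z_t$ when the root is deleted.

The tree has $N=O(K^2L\ln K)$ vertices and diameter $O(KL)$. With $q=p^{-\beta}>1$, we can therefore choose $L=O(\ln(K/\varepsilon))$ so that

$$q^L>(1+\beta)N^{2+2\beta}\quad\text{and}\quad p^L\le\varepsilon.\tag{9}$$

Greedy minimizes the cost $\sum_cy_c$, where $y_c(A)=N_cu_c(A)^{-\beta}$. Let $\delta_c(A)$ be the distance from $A$ to community $c$. On a tree, $p^{\delta_c}/N\le u_c\le Np^{\delta_c}$, so

$$N^{-\beta}q^{\delta_c}\le y_c\le N_cN^\beta q^{\delta_c}.\tag{10}$$

**The greedy choices.** We show by induction that $v_s$ is within distance $L$ of $z_s$ for all $s\le K$. Any sequence with this property up to step $s$ satisfies

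$$|\delta_{i^\pm}(A_s)-3Lh(s,i)|\le L\quad\text{for all }i.\tag{11}$$

Assume the property before step $s$. Write $A=A_{s-1}$ and $h_0=m+2-s$. For $i\in I_s$, (11) gives $\delta_{i^\pm}(A)\ge3Lh_0-L$; when $s=1$, this distance is infinite. After adding $z_s$, every distance is at most $3Lh_0-2L$. We show that $z_s$ is strictly better than every vertex $x$ farther than $L$ from it.

*Case 1: $x$ is outside branch $s$.* We claim that $x$ is at distance at least $3Lh_0$ from some community $i^\pm$ with $i\in I_s$. If $x$ is the root, or lies in a branch $t$ with $I_s\not\subseteq I_t$, this follows from $\Lambda\ge3Lh_0$. Otherwise $t<s$ by (4), so $h(t,i)\ge h_0$ for every $i\in I_s$. The path from $x$ to one of the two endpoints for $i$ in branch $t$ passes through $z_t$, which proves the claim.

By (10), the cost of $A+x$ is at least $N^{-\beta}q^{3Lh_0-L}$. The cost of $A+z_s$ is at most $N^{1+\beta}q^{3Lh_0-2L}$, which is smaller by (9).

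*Case 2: $x$ is in branch $s$.* Let $i\in I_s$ maximize $h(s,i)$, with value $h^*\le h_0-1$. The path from $x$ to one of the two endpoints for $i$ in branch $s$ passes through $z_s$. The corresponding community is at distance at least $3Lh^*+L$ from $A+x$.

Consider the total cost of community $0$ and the communities $j^\pm$ with $j\in I_s$. It is at least $N^{-\beta}q^{3Lh^*+L}$ for $A+x$, and at most $N^{1+\beta}q^{3Lh^*}$ for $A+z_s$. By (9), the difference exceeds $\beta N^{2+\beta}$.

Any remaining community $c$ (there is none if $s=1$) is at distance at least $\Lambda$ from $x$. So adding $x$ raises $u_c$ by at most $p^\Lambda$. Also $u_c(A)\ge p^{3L(m+1)}/N$ by (11). Convexity gives

$$y_c(A)-y_c(A+x)\le\beta N_cu_c(A)^{-1-\beta}p^\Lambda\le\beta N_cN^{1+\beta}.$$

These savings total at most $\beta N^{2+\beta}$, so $z_s$ is again strictly better. This completes the induction.

**The ratio.** By (11), $A_K$ is at distance at least $2L$ from every community $i^\pm$, so its cost is at least $N^{-\beta}q^{2L}$. Choosing one vertex in each of the $2d+1\le K$ communities costs at most $N^{1+\beta}$. Thus $r(A_K)^\beta\le N^{1+2\beta}q^{-2L}\le q^{-L}$, and $r(A_K)\le p^L\le\varepsilon$. ∎

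*Proof of Corollary 1.* For (a), let $A$ be the warm start and $O$ an optimal set. By submodularity, $u_c(A)\ge\max_vu_c(\{v\})\ge u_c(O)/K$ for every $c$. Hence $r(A)\ge1/K$, and we apply Lemma 2 with $t=|A|\le C$.

For (b), any vertex influences any other with probability at least $p^\Delta$. Hence $r(A_1)\ge p^\Delta$, and we apply Lemma 2 with $t=1$.

In both cases, conclude with $F(x)\ge1-1/e-x$ for $x\ge0$. ∎
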